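# TIGHT ORDER OF THE REVENUE LOSS IN THE MAXIMUM BUDGET ALLOCATION UNDER KNAPSACK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack maximum budget allocation (knapsack MBA) problem, agents with budgets and lengths bid for items, and an item can be shared by agents whose total length fits its capacity. Let $r$ be the largest ratio of a bid to a budget, and let $\Delta$ be the ratio of the longest length to the shortest. Suppose that capacities may be exceeded by a factor $1+\varepsilon$, where $0\le\varepsilon<1$. For fixed $r$, $\Delta$ and $\varepsilon$, we show that the smallest fraction of the optimal revenue that a polynomial algorithm loses in the worst case is
$$\Theta\big(r\cdot\min\{\sqrt\Delta,\ 1/\varepsilon,\ 1/\sqrt r\}\big)$$
unless P = NP. The hidden constants are absolute. The same formula gives, unconditionally, the worst-case loss against the configuration LP. The upper bound rests on two new deterministic algorithms. For any fixed $\delta>0$, the first respects all capacities and has ratio $1-(3\sqrt\Delta+7)r-\delta$. The second exceeds capacities by a factor of at most $1+\varepsilon$ and has ratio $1-7r/\varepsilon-\delta$.

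**Keywords:** Combinatorial optimization, budget allocation problem, configuration LP, discrepancy, hardness of approximation

## 1. Introduction

The *maximum budget allocation (MBA) problem* asks how to sell items to budget-constrained agents. An agent pays the smaller of its budget and the sum of its bids on the items it receives, and the seller maximizes the total payment. In the *knapsack MBA problem*, agents also have lengths and items have capacities, and an item may go to any set of agents that fits. Sumita et al. [17] proposed this model for video advertising, where a length is the duration of an ad and a capacity is the time available from a viewer.

In this application, the largest ratio $r$ of a bid to a budget is small. For the MBA problem, the fraction of revenue that an efficient algorithm has to lose is $\Theta(r)$ [4, 16]. For the knapsack MBA problem, the following guarantees are available.

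- Sumita et al. [17] gave an online algorithm whose ratio tends to $1-1/e$ as $r\to0$.
- Fukunaga [9] achieved ratio $1-r$ while exceeding the capacities by a factor of up to 2. With the original capacities, he achieved ratio $(1-r/4)/3$ in pseudo-polynomial time. He proposed determining the integrality gap of the configuration LP as a further problem.
- Independent rounding of that LP, in the manner of Fleischer et al. [8], gives a feasible allocation that loses an $O(\sqrt r)$ fraction. This is standard, and we recall it in Lemma 2.1.

Thus a loss linear in $r$ was obtained only by doubling the capacities. We determine when it can be obtained without doing so. Let $\Delta$ be the ratio of the longest length to the shortest. Our results are as follows, where $\delta>0$ is arbitrary and running times are polynomial in the input size and $1/\delta$.

- A deterministic algorithm that outputs a **feasible** allocation with ratio $1-(3\sqrt\Delta+7)r-\delta$ (Theorem 3.1).
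- For $0<\varepsilon\le1$ and arbitrary lengths, a deterministic algorithm with ratio $1-7r/\varepsilon-\delta$ that exceeds the capacities by a factor of at most $1+\varepsilon$ (Theorem 4.1).
- NP-hardness and integrality gap results that match the best of these two losses and $\sqrt r$ up to an absolute constant, for all fixed $r$, $\Delta$ and $0\le\varepsilon<1$ (Theorem 5.1).

Together, these show that the unavoidable loss has order
$$r\cdot\min\{\sqrt\Delta,\ 1/\varepsilon,\ 1/\sqrt r\}.\tag{1.1}$$
This answers the question of [9] up to a constant factor in the loss. In particular, if lengths differ by at most a constant factor, as for ads lasting between 6 and 60 seconds, the knapsack MBA problem has the same order of loss as the MBA problem. No assumption is needed on the capacities, the number of items, or the spread of the budgets. The improvement concerns small $r$: we do not improve the ratio when $r$ is close to 1, nor the constant in Fukunaga's guarantee for doubled capacities.

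The first algorithm faces two difficulties. Two feasible sets for one item can differ in arbitrarily many agents, even when $\Delta$ is close to 1. Moreover, an ad discarded to repair a capacity may be worth more than the entire budgets of many other agents. We address both by releasing the agents' constraints in increasing order of their largest bids. While $h$ agents remain protected, at most $2h$ items remain undecided, so all errors can be charged to agents with larger bids. Released agents are temporarily allowed to take fractions of items. This lets them absorb the fluctuating length of the other agents with total variance at most $\Delta$ per item.

Section 2 defines the problem and reviews related work. Sections 3 and 4 give the two algorithms, Section 5 proves the lower bounds, and Section 6 lists remaining questions.

## 2. Preliminaries

### 2.1. Problem definition

Write $[k]=\{1,\dots,k\}$ and $s^+=\max\{s,0\}$. Each agent $i\in N=[n]$ has a budget $B_i>0$ and a length $l_i>0$. Each item $j\in M=[m]$ has a capacity $L_j\ge0$, and agent $i$ bids $b_{ij}\in[0,B_i]$ for it. All data are rational. We assume without loss of generality that $w_i:=\max_j b_{ij}$ is positive. We put $r=\max_i w_i/B_i$ and $\Delta=l_{\max}/l_{\min}$.

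For $y\in[0,1]^{N\times M}$, let $y_j$ denote its $j$-th column, and define
$$p_i(y)=\sum_{j\in M}b_{ij}y_{ij},\qquad R(y)=\sum_{i\in N}\min\{B_i,p_i(y)\}.$$
A *plan* for item $j$ is a vector $u\in[0,1]^N$ whose *length* $\sum_i l_iu_i$ is at most $L_j$. A 0/1 plan is a *configuration*. An *allocation* is a 0/1 matrix $y$, and it is *feasible* if each column is a configuration. OPT denotes the largest revenue $R(y)$ of a feasible allocation. As in [9], an $(\alpha,\beta)$-*approximation* algorithm outputs an allocation with $R(y)\ge\alpha\,\mathrm{OPT}$ and $\sum_i l_iy_{ij}\le\beta L_j$ for all $j$.

Let $\mathcal P_j$ be the convex hull of the configurations of item $j$. The *configuration LP* is
$$\begin{array}{lll}\text{maximize}&\sum_{i\in N}p_i(x)\\ \text{subject to}&p_i(x)\le B_i&\forall i\in N,\\ &x_j\in\mathcal P_j&\forall j\in M.\end{array}\tag{2.1}$$
Its optimal value LP is at least OPT. Indeed, each $\mathcal P_j$ is closed downward, so we can scale down the rows of an optimal allocation that exceed their budgets.

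The standard method [8] solves (2.1) approximately. The dual minimizes $\sum_iB_i\alpha_i+\sum_j\beta_j$ over $\alpha,\beta\ge0$, subject to $\beta_j\ge\sum_i(1-\alpha_i)b_{ij}u_i$ for every item $j$ and configuration $u$ of $j$. A knapsack FPTAS either finds a violated constraint or certifies that $(\alpha,\beta/(1-\delta))$ is dual feasible. The ellipsoid method therefore yields a solution $x$ of value at least $(1-\delta)\mathrm{LP}$, with each $x_j$ written as a convex combination of polynomially many configurations.

We fix this $x$ and its decomposition, and set
$$z_i=p_i(x),\qquad Z=\sum_i z_i,\qquad d_i(y)=p_i(y)-z_i.$$
We repeatedly use the inequality
$$s^+\le\frac{(s+\lambda)^2}{4\lambda}\qquad(s\in\mathbb R,\ \lambda>0).\tag{2.2}$$

**Lemma 2.1** (standard)**.** *Sampling a configuration for each item independently from the decomposition of $x$ gives expected revenue at least $(1-\sqrt r/2)Z$.*

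*Proof.* Let $g_i=B_i-z_i$. The variable $d_i=d_i(y)$ has mean 0 and variance at most $rB_iz_i$. Applying (2.2) with $\lambda=g_i+\sqrt r z_i$ gives
$$\mathbb E(d_i-g_i)^+\le\frac{\mathbb E(d_i+\sqrt r z_i)^2}{4\lambda}\le\frac{rz_i(g_i+2z_i)}{4(g_i+\sqrt r z_i)}\le\frac{\sqrt r z_i}{2}.$$
The claim follows because agent $i$ pays $z_i+d_i-(d_i-g_i)^+$. □

This proof bounds the revenue by a quadratic function. Hence the method of conditional expectations makes the rounding deterministic, with an arbitrarily small loss from approximating $\sqrt r$.

### 2.2. Related problems

The MBA problem is the case of unit lengths and unit capacities. Chakrabarty and Goel [4] and Srinivasan [16] obtained ratio $1-r/4$ for it, and Kalaitzis [11] exceeded $3/4$ slightly for arbitrary bids. Chakrabarty and Goel also proved that, for fixed $r$, any constant ratio above $1-r/16$ is NP-hard to achieve. Viswanathan [18] strengthened the bound for arbitrary bids to $227/243$ under the unique games conjecture. The generalized assignment problem has capacities but no budgets, and admits a ratio slightly above $1-1/e$ [7, 8].

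Our use of few undecided items goes back to the Shapley–Folkman approach to separable problems [1]. That approach alone loses the entire value of up to $n$ items. Releasing constraints during rounding is the method of Beck and Fiala [3]. Lemma 3.1 is a deterministic second-moment version of an idea of Bansal [2]: when there are at most half as many constraints as variables, rounding can respect the constraints and still be nearly independent. The new ingredients are Lemma 3.2, the order of release with its charging argument, and the use of extra capacity in Section 4.

## 3. Feasible $(1-O(r\sqrt\Delta))$-Approximation Algorithm

### 3.1. Key properties of random plans

A *state* $Y$ consists of a random plan $Y_j$ for each item $j$, given by an explicit finite distribution. Only the individual distributions matter. An item is *open* if its distribution has at least two plans in its support.

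Let $Q$ be a convex quadratic function on $\mathbb R^{N\times M}$, and let $q$ be its homogeneous part of degree two. Let $q_j$ be the restriction of $q$ to column $j$, with the other columns set to zero. The *potential* of $Y$ with respect to $Q$ is
$$\Phi(Y)=Q(\mathbb EY)+2\sum_{j\in M}\mathbb E\,q_j(Y_j-\mathbb EY_j).\tag{3.1}$$
If no item is open, then $Y$ is a fixed matrix $y$ and $\Phi(Y)=Q(y)$. The factor 2 in (3.1) lets us close items while preserving linear constraints.

**Lemma 3.1.** *Given a state $Y$, a convex quadratic function $Q$, and $h\ge0$ affine functions on $\mathbb R^{N\times M}$, we can compute in polynomial time a state $Y'$ such that*

- *the support of each $Y'_j$ is contained in that of $Y_j$;*
- *each of the $h$ functions has the same value at $\mathbb EY'$ as at $\mathbb EY$;*
- *$\Phi(Y')\le\Phi(Y)$, and at most $2h$ items are open in $Y'$.*

*Proof.* Suppose that there is a set $J$ of $2h+1$ open items. For each $j\in J$, choose distinct plans $u_j,u_j'$ in the support of $Y_j$. Let $D_j$ be the matrix with $u_j-u'_j$ in column $j$ and zeros elsewhere.

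For $v\in\mathbb R^J$, consider moving probability $v_j$ from $u'_j$ to $u_j$ for every $j\in J$. The mean changes by $\sum_jv_jD_j$. The vectors $v$ that preserve the $h$ functions form a subspace $V$ of dimension at least $h+1$.

We have $\mathbb E\,q_j(Y_j-\mathbb EY_j)=\mathbb E\,q_j(Y_j)-q_j(\mathbb EY_j)$, and the first term on the right is affine in $v$. Hence the potential is a polynomial in $v$ of degree at most two, with quadratic part
$$H(v)=q\Big(\sum_{j\in J}v_jD_j\Big)-2\sum_{j\in J}v_j^2\,q(D_j).$$
Since $q$ is positive semidefinite, coordinates with $q(D_j)=0$ do not occur in $H$. After rescaling the other coordinates, $H$ has matrix $G-2I$, where $G$ is positive semidefinite with unit diagonal. The trace of $G$ is at most $2h+1$, so at most $h$ of its eigenvalues exceed 2. Thus $H$ is not positive definite on $V$. Symmetric Gaussian elimination on the restriction of $H$ to $V$ finds a nonzero integer vector $v\in V$ with $H(v)\le0$.

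The multiples of $v$ that keep all probabilities nonnegative form a bounded segment with 0 in its interior. The potential is concave on this segment, so at one endpoint it is at most its present value. We move to that endpoint, which removes a plan from some support. We repeat until at most $2h$ items are open.

The number of steps is at most the total size of the supports. The vector $v$ depends only on the chosen plans, on $q$, and on the affine functions, and has size polynomial in these data. Each step multiplies a common denominator of the probabilities by some $|v_j|$. Hence the procedure is polynomial. □

The next lemma is the source of the dependence on $\Delta$. Its bound does not depend on the capacity or on the number of agents.

**Lemma 3.2.** *Let $F\subseteq N$, and let $X$ be a random plan for item $j$ whose entries outside $F$ are 0 or 1. We can compute in polynomial time a random plan $X'$ with $\mathbb EX'=\mathbb EX$, whose entries outside $F$ are 0 or 1, such that*
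$$\sum_{i\in F}\operatorname{Var}X'_i\le\Delta.$$
*Either $X'=X$, or the support of $X'$ has at most $n+1$ plans.*

*Proof.* Put $u=\mathbb EX$, $\sigma_i=u_i(1-u_i)$, and $S=\sum_{i\in F}l_i\sigma_i$. If $S\le l_{\max}$, we take $X'=X$. Indeed, $\operatorname{Var}X_i\le\sigma_i$ because $X_i\in[0,1]$, and $\sum_{i\in F}\sigma_i\le S/l_{\min}\le\Delta$.

Suppose that $S>l_{\max}$. We round the agents outside $F$ by systematic sampling [13], in sorted order as in [14]. Number them $1,\dots,h$ so that $l_1\ge\dots\ge l_h$, and let $U_t=u_1+\dots+u_t$ with $U_0=0$. For $\omega$ uniform in $[0,1)$, set
$$X'_t=\lfloor U_t+\omega\rfloor-\lfloor U_{t-1}+\omega\rfloor\qquad(t\in[h]).$$
These entries are 0 or 1, have means $u_t$, and jointly take at most $n+1$ values. Each prefix error $e_t=\lfloor U_t+\omega\rfloor-U_t$ has absolute value less than 1. Summation by parts, with $l_{h+1}$ read as 0, shows that
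$$\xi:=\sum_{t=1}^h l_t(X'_t-u_t)=\sum_{t=1}^h(l_t-l_{t+1})e_t$$
satisfies $|\xi|\le l_{\max}<S$. Also $\mathbb E\xi=0$.

The agents in $F$ absorb this fluctuation: we set
$$X'_i=u_i-\sigma_i\xi/S\qquad(i\in F).$$
Then $\mathbb EX'_i=u_i$, and $X'_i\in[0,1]$ because $\sigma_i\le\min\{u_i,1-u_i\}$. The length of $X'$ always equals the length of $u$, which is at most $L_j$. Finally,
$$\sum_{i\in F}\operatorname{Var}X'_i\le\frac{l_{\max}^2}{S^2}\sum_{i\in F}\sigma_i\le\frac{l_{\max}^2}{S\,l_{\min}}\le\Delta.\qquad\square$$

We remove the remaining fractions by a known extreme point argument; see [12] and [9, Lemma 3.1].

**Lemma 3.3.** *Let $y\in[0,1]^{N\times M}$, and let $E$ be the set of pairs $ij$ with $0<y_{ij}<1$. We can compute in polynomial time an allocation $y'$ that agrees with $y$ outside $E$, together with at most one exceptional pair from $E$ for each item, such that*

- *$p_i(y')\ge p_i(y)-w_i$ for every agent $i$;*
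- *after the exceptional pairs are set to 0, no column of $y'$ is longer than the same column of $y$.*

*Proof.* Consider the polytope of matrices in $[0,1]^{N\times M}$ that agree with $y$ outside $E$ and have the same values $p_i$ and the same column lengths as $y$. Compute an extreme point. The coefficient vectors of its fractional variables in these $n+m$ equations are linearly independent. The vector for $ij$ is supported on the equations of agent $i$ and item $j$. By Hall's theorem, we can assign each fractional pair to its agent or its item so that no agent or item receives two pairs. Round down the pairs assigned to agents. Round up the pairs assigned to items, and declare them exceptional. □

### 3.2. Algorithm for the knapsack MBA

Call agent $i$ *critical* if $z_i>3B_i/4$. Renumber the agents so that the critical ones are $1,\dots,k$ and $w_1\ge\dots\ge w_k$. Put $W=\sum_{i\le k}w_i$, so that
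$$W\le\frac{4r}{3}\sum_{i\le k}z_i.\tag{3.2}$$

Let $\theta=\lceil4\sqrt\Delta\rceil$, and define
$$\varphi_i(d)=\frac{(\theta w_i-d)^2}{4\theta w_i}\quad(i\le k),\qquad \varphi_i(d)=-d+\frac{d^2}{B_i}\quad(i>k).$$
By (2.2), we have $\varphi_i(d)\ge(-d)^+$ for $i\le k$, and $d^2/B_i\ge(d-B_i/4)^+$. Since $z_i\le B_i$ for all $i$ and $z_i\le3B_i/4$ for $i>k$, it follows that
$$\min\{B_i,z_i+d\}\ge z_i-\varphi_i(d)\qquad(i\in N).\tag{3.3}$$

Let $s_0=\lceil\log_2(k+1)\rceil$. For $0\le s\le s_0$, the *protected* agents of stage $s$ are $A_s=[\min\{k,2^s-1\}]$. Thus $A_{s_0}=[k]$ and $A_0=\emptyset$. Define
$$Q_s(y)=\sum_{i\in A_s}\varphi_i(0)+\sum_{i\notin A_s}\varphi_i(d_i(y)).$$
If $c_i$ denotes the coefficient of $d^2$ in $\varphi_i$, the corresponding potential is
$$\Phi_s(Y)=Q_s(\mathbb EY)+2\sum_{i\notin A_s}\sum_{j\in M}c_ib_{ij}^2\operatorname{Var}Y_{ij}.$$

**Algorithm 1: Rounding without capacity violation**

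1. Let $Y$ be the state given by the decomposition of $x$.
2. For $s=s_0,s_0-1,\dots,1$:
   - (a) apply Lemma 3.1 with $Q_s$ and the functions $d_i$ $(i\in A_s)$;
   - (b) apply Lemma 3.2 with $F=[k]\setminus A_{s-1}$ to every open item.
3. Apply Lemma 3.1 with $Q_0$ and no affine functions. Let $y$ be the resulting fixed matrix.
4. Apply Lemma 3.3 to $y$, set the exceptional pairs to 0, and output the result.

**Theorem 3.1.** *Algorithm 1 can be implemented in deterministic polynomial time. It outputs a feasible allocation of revenue at least $(1-(3\sqrt\Delta+7)r)Z$. Hence it is a $(1-(3\sqrt\Delta+7)r-\delta,\,1)$-approximation algorithm.*

*Proof.* The set $F$ grows from stage to stage, and entries outside it stay 0 or 1. So Lemma 3.2 is always applicable. Every column of $y$ is a plan, and therefore the output is feasible. Moreover, $d_i(\mathbb EY)=0$ as long as $i$ is protected, and an item that ceases to be open never reopens.

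For $1\le s\le s_0$, put $\tau_s=w_{2^{s-1}}$. In Step 2(b) of stage $s$, at most $2(2^s-1)$ items are open, and every $i\in F$ has $w_i\le\tau_s$. For $s\ge2$, we have $2^{s-2}\tau_s\le\sum_{2^{s-2}<i\le2^{s-1}}w_i$. Together with $\tau_1=w_1$, this gives
$$\sum_{s=1}^{s_0}2^s\tau_s\le4W.\tag{3.4}$$

*The potential.* Initially, $\sum_jb_{ij}^2\operatorname{Var}Y_{ij}\le w_iz_i\le rB_iz_i$. Hence
$$\Phi_{s_0}(Y)\le\frac{\theta W}{4}+2r\sum_{i>k}z_i.$$
Steps 2(a) and 3 do not increase the current potential.

Compare $\Phi_s$ before Step 2(b) with $\Phi_{s-1}$ after it. The mean is unchanged, and the newly released agents have $d_i(\mathbb EY)=0$. Thus $Q_{s-1}(\mathbb EY)=Q_s(\mathbb EY)$. The variance terms of noncritical agents are also unchanged, because the variance of a 0/1 variable is determined by its mean.

The remaining variance terms belong to agents in $F$. Those present before the step are nonnegative. For $i\in F$ we have $c_ib_{ij}^2\le\tau_s/(4\theta)$, so by Lemma 3.2 their total after the step is at most
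$$2\cdot2^{s+1}\cdot\frac{\tau_s}{4\theta}\cdot\Delta=\frac{2^s\tau_s\Delta}{\theta}.$$
Summing over the stages and using (3.4), we obtain
$$\sum_i\varphi_i(d_i(y))\le\frac{\theta W}{4}+\frac{4\Delta W}{\theta}+2r\sum_{i>k}z_i\le\Big(2\sqrt\Delta+\frac14\Big)W+2r\sum_{i>k}z_i.\tag{3.5}$$

*The last step.* Only critical agents have fractional entries in $y$, so Lemma 3.3 decreases the values $p_i$ by at most $W$ in total.

Suppose that column $j$ of $y$ has a fractional entry. Let $s(j)$ be the smallest $s$ for which Step 2(b) was applied to $j$. After that stage its support only shrinks. Hence its exceptional pair, if any, has bid at most $\tau_{s(j)}$.

Every item with $s(j)\le s$ was open at the start of Step 2(b) of stage $s$. So there are at most $2(2^s-1)=\sum_{t=1}^s2^t$ such items. Since $\tau_s$ is nonincreasing in $s$, summation by parts gives
$$\sum_j\tau_{s(j)}\le\sum_s2^s\tau_s\le4W.$$
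Thus Step 4 decreases the values $p_i$ by at most $5W$ in total.

*Size of the numbers.* After each Step 2(b), we round all entries of the plans down to multiples of $2^{-\pi}$. They remain plans, and their 0/1 entries are unaffected. The coefficients of the potentials have polynomial size. Hence, for a polynomially large $\pi$, this rounding increases the bound (3.5) by at most $W/4$ over all stages.

All plans now have polynomial size. The probabilities created in Lemma 3.2 are integer combinations of the old ones, so they have the same common denominator. Each call to Lemma 3.1 adds polynomially many bits to that denominator. The supports also stay polynomial in size, so the algorithm runs in polynomial time.

*Total loss.* By (3.3) and the estimates above, the revenue falls short of $Z$ by at most
$$\Big(2\sqrt\Delta+\frac{11}{2}\Big)W+2r\sum_{i>k}z_i.\tag{3.6}$$
Since $\frac43(2\sqrt\Delta+\frac{11}2)\le3\sqrt\Delta+7$, the theorem follows from (3.2). □

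The proof also gives a rounding statement that does not involve budgets. It says that every agent can be kept within $O(\sqrt\Delta)$ bids of its fractional value in expectation.

**Corollary 3.1.** *Let $x$ be any matrix with $x_j\in\mathcal P_j$ for all $j$. There exists a random feasible allocation $y$ such that, for every agent $i$,*
$$\mathbb E\,(p_i(x)-p_i(y))^+\le(2\sqrt\Delta+6)\,w_i.$$

*Proof.* Run Algorithm 1 with all agents declared critical. Since $\varphi_i(d)\ge(-d)^+$, the derivation of (3.6) gives a feasible $y$ with
$$\sum_i(p_i(x)-p_i(y))^+\le(2\sqrt\Delta+6)\sum_iw_i.$$
Budgets play no role here. We may therefore first multiply the bids of each agent $i$ by $\lambda_i/w_i$, where $\lambda$ is any positive rational probability vector. This gives a feasible $y$ with $\sum_i\lambda_i(p_i(x)-p_i(y))^+/w_i\le2\sqrt\Delta+6$. By continuity, such a $y$ exists for every probability vector $\lambda$. The minimax theorem completes the proof. □

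## 4. Bicriteria $(1-O(r/\varepsilon),\,1+\varepsilon)$-Approximation Algorithm

We now allow arbitrary lengths. The idea is to use the extra capacity to give each critical agent a surplus proportional to a bound on its variance. An agent exposed to large fluctuations then also has a large safety margin.

Fix a rational $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/2$. We keep the definitions of $k$, $W$, $A_s$, $\tau_s$ and $\varphi_i$, now with $\theta=\lceil4/\sqrt\eta\rceil$. For a critical agent $i$, call the pair $ij$ *short* if $l_i\le\eta L_j$, and *long* otherwise. For an allocation $y$, define
$$\hat y_{ij}=\begin{cases}y_{ij}+\eta x_{ij}(1-y_{ij})&\text{if $ij$ is short},\\ y_{ij}&\text{otherwise}.\end{cases}$$
For a critical agent $i$, we then have $d_i(\hat y)=f_i(y)+g_i(y)+\mu_i$, where
$$f_i(y)=\sum_{j:\,ij\text{ long}}b_{ij}(y_{ij}-x_{ij}),\qquad g_i(y)=\sum_{j:\,ij\text{ short}}b_{ij}(1-\eta x_{ij})(y_{ij}-x_{ij}),$$
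$$\mu_i=\eta\sum_{j:\,ij\text{ short}}b_{ij}x_{ij}(1-x_{ij}).$$
Define
$$Q'_s(y)=\sum_{i\in A_s}\varphi_i(0)+\sum_{i\in[k]\setminus A_s}\varphi_i(f_i(y))+\sum_{i\le k:\ \mu_i>0}\frac{g_i(y)^2}{4\mu_i}+\sum_{i>k}\varphi_i(d_i(y)).$$

**Algorithm 2: Rounding with capacity factor $1+\varepsilon$**

1. Let $Y$ be the state given by the decomposition of $x$.
2. For $s=s_0,s_0-1,\dots,0$, apply Lemma 3.1 with $Q'_s$ and the functions $f_i$ $(i\in A_s)$. Let $y$ be the resulting feasible allocation.
3. Apply Lemma 3.3 to $\hat y$ and output the result, keeping the exceptional pairs.

**Theorem 4.1.** *Algorithm 2 runs in deterministic polynomial time. Its output has revenue at least $(1-7r/\varepsilon)Z$ and uses length at most $(1+\varepsilon)L_j$ on each item $j$. Hence it is a $(1-7r/\varepsilon-\delta,\,1+\varepsilon)$-approximation algorithm.*

*Proof.* No new plans are created in Step 2, so the running time is polynomial as before. Column $j$ of $\hat y$ has length at most $L_j+\eta\sum_il_ix_{ij}\le(1+\eta)L_j$. Only short pairs are fractional, so an exceptional pair adds at most $\eta L_j$. This proves the capacity bound.

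For a critical agent with $\mu_i>0$, inequality (2.2) gives
$$(-d_i(\hat y))^+\le(-f_i(y))^++(-g_i(y)-\mu_i)^+\le\varphi_i(f_i(y))+\frac{g_i(y)^2}{4\mu_i}.$$
If $\mu_i=0$, every short pair $ij$ with $b_{ij}>0$ has $x_{ij}\in\{0,1\}$, and hence $y_{ij}=x_{ij}$. Then $g_i(y)=0$, and the bound holds without its last term. Using (3.3) for the noncritical agents, we obtain $R(\hat y)\ge Z-Q'_0(y)$.

Consider the potential (3.1) for $Q'_s$. The initial contribution of the term $g_i^2/(4\mu_i)$ is at most
$$\frac{2}{4\mu_i}\sum_{j:\,ij\text{ short}}b_{ij}^2x_{ij}(1-x_{ij})\le\frac{w_i}{2\eta}=\frac{w_i}{\varepsilon}.$$
So the initial potential is at most $\theta W/4+W/\varepsilon+2r\sum_{i>k}z_i$.

The potential increases only when $Q'_s$ is replaced by $Q'_{s-1}$. The released agents have $f_i(\mathbb EY)=0$, so the increase consists of the variance terms of their long pairs. A configuration contains at most $1/\eta$ long pairs. Thus, for every item $j$,
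$$\sum_{i:\,ij\text{ long}}\operatorname{Var}Y_{ij}\le\sum_{i:\,ij\text{ long}}\mathbb EY_{ij}\le\frac1\eta.$$
Fewer than $2^{s+1}$ items are open, and the released agents have $w_i\le\tau_s$. Hence the increase is at most $2^s\tau_s/(\eta\theta)$. By (3.4), these increases total at most $4W/(\eta\theta)$.

Step 3 loses at most $W$. Altogether, the revenue falls short of $Z$ by at most
$$\Big(\frac{2}{\sqrt\eta}+\frac54+\frac1\varepsilon\Big)W+2r\sum_{i>k}z_i\le\frac{5.1}{\varepsilon}W+2r\sum_{i>k}z_i\le\frac{7r}{\varepsilon}Z,$$
where the last inequality uses (3.2). □

## 5. Matching Hardness and Integrality Gaps

In this section we fix a rational $r\in(0,1]$, a bound $\Delta\in[1,\infty]$, and a rational $\varepsilon\in[0,1)$. Let $\mathcal I(r,\Delta)$ be the class of instances whose bid-to-budget ratio is at most $r$ and whose length ratio is at most $\Delta$. With $1/0=\infty$, put
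$$K=\min\{\sqrt\Delta,\ 1/\varepsilon,\ 1/\sqrt r\}\ge1.$$

We reduce from 2-2 set splitting. An instance is a family $\mathcal T$ of four-element subsets of a set $V$, where we assume that every element occurs in some set. A coloring $\chi\colon V\to\{0,1\}$ *splits* $T$ if $\sum_{v\in T}\chi(v)=2$.

**Lemma 5.1** (Guruswami [10]; Spielman and Zhang [15, Lemma 3.2])**.** *There is a constant $\gamma\in(0,1)$ such that the following two cases are NP-hard to distinguish, even if every element occurs in at most three sets:*

- *some coloring splits all sets;*
- *every coloring fails to split at least $\gamma|\mathcal T|$ sets.*

Following the idea of Charikar, Newman and Nikolov [5], we amplify the gap by combining several copies of an instance through a matrix of large discrepancy. Revenue is a sum over agents, so we need large discrepancy in many rows. For $e\in\mathbb Z^t$ and $P\subseteq[t]$, write $e(P)=\sum_{h\in P}e_h$.

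**Lemma 5.2.** *For every integer $t\ge32/\gamma$, there are sets $P_1,\dots,P_{16t}\subseteq[t]$ such that every $e\in\{-2,\dots,2\}^t$ with at least $\gamma t/2$ nonzero entries satisfies*
$$\sum_{a=1}^{16t}|e(P_a)|\ge\frac t2\sqrt{\gamma t/2}.$$

*Proof.* Put $s=\gamma t/2\ge16$, fix such a vector $e$, and let $P$ be a uniformly random subset of $[t]$. Suppose that $e$ has $s'\ge s$ nonzero entries. By the Erdős–Littlewood–Offord inequality [6], $e(P)$ takes any one value with probability at most $\binom{s'}{\lfloor s'/2\rfloor}2^{-s'}\le1/\sqrt s$. Hence
$$\Pr\big[|e(P)|<\sqrt s/8\big]\le\frac{\sqrt s/4+1}{\sqrt s}\le\frac12.$$
Choose $16t$ sets independently. By Hoeffding's inequality, the probability that fewer than $4t$ of them have $|e(P_a)|\ge\sqrt s/8$ is at most $\exp(-2t)$. There are at most $5^t<\exp(2t)$ vectors $e$, so some choice works for all of them. □

**Theorem 5.1.** *There is an absolute constant $c>0$ such that the following hold for all fixed $r$, $\Delta$ and $\varepsilon$ as above.*

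(i) *Unless P = NP, there is no polynomial $(1-crK,\,1+\varepsilon)$-approximation algorithm for $\mathcal I(r,\Delta)$.*

(ii) *For some instance in $\mathcal I(r,\Delta)$, every allocation that exceeds the capacities by a factor of at most $1+\varepsilon$ has revenue at most $(1-crK)\mathrm{LP}$.*

*Proof.* To *pad* an agent of length 1 from budget $B$ to budget $B'\ge B$, we add private items of capacity 1 on which only this agent bids. Its bids on them are at most 1 and sum to $B'-B$. We may assume that it always receives these items, so its payment increases by exactly $B'-B$.

Put $\kappa=(\gamma/64)\sqrt{\gamma/2}$ and $t=\lfloor(\kappa K/48)^2\rfloor$.

**Case 1: $t\ge32/\gamma$.** By the definition of $t$,
$$48t\le\Delta,\qquad 2t\le1/r,\qquad \varepsilon\sqrt t\le\kappa/48,\qquad \sqrt t\ge\kappa K/96.\tag{5.1}$$
Since $t$ is a constant, we can find the sets of Lemma 5.2 by exhaustive search. From an instance $(V,\mathcal T)$ of Lemma 5.1, we build the following instance.

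- For each $(v,h)\in V\times[t]$, there is a *shared* item of capacity $48t$.
- For each $(T,a)\in\mathcal T\times[16t]$, there is a *short* agent of length 1. It bids 1 on the $4|P_a|$ items in $T\times P_a$. Its budget is $2|P_a|$, padded to $1/r$.
- There is one *long* agent of length $48t$. Its bid on a shared item is half the number of short agents bidding on that item. Its budget is the sum of its bids divided by $r$, so it is never capped.

Such a choice between one long object and many short ones also occurs in hardness proofs for generalized assignment [4, 18]. The instance belongs to $\mathcal I(r,\Delta)$. A shared item has at most $48t$ short bidders, so they fit together. Let $n_0=16t|\mathcal T|$ be the number of short agents, and put
$$Z^*=\frac{n_0}{r}+|\mathcal T|\sum_a|P_a|\le\frac{2n_0}{r}.$$

Any colorings $\chi_1,\dots,\chi_t$ define a feasible allocation. Item $(v,h)$ goes to the long agent if $\chi_h(v)=0$, and to all its short bidders otherwise. Let $e^T_h=\sum_{v\in T}\chi_h(v)-2$.

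Agent $(T,a)$ receives $2|P_a|+e^T(P_a)$ shared items and pays $1/r+\min\{0,e^T(P_a)\}$. Each of its other $2|P_a|-e^T(P_a)$ bids on shared items contributes $1/2$ to the payment of the long agent. The revenue is therefore
$$Z^*-\frac12\sum_{T\in\mathcal T}\sum_{a=1}^{16t}|e^T(P_a)|.\tag{5.2}$$
If some coloring splits all sets, using it for every $h$ gives $\mathrm{OPT}\ge Z^*$.

Suppose instead that every coloring fails on at least $\gamma|\mathcal T|$ sets. Then the vectors $e^T$ have at least $\gamma t|\mathcal T|$ nonzero entries in total. So at least $\gamma|\mathcal T|/2$ of them have at least $\gamma t/2$ nonzero entries each. By Lemma 5.2, the double sum in (5.2) is at least
$$\frac{\gamma|\mathcal T|}{2}\cdot\frac t2\sqrt{\gamma t/2}=\kappa\sqrt t\,n_0.$$

Now take any allocation with capacity factor at most $1+\varepsilon$. A shared item given to the long agent holds at most $48\varepsilon t$ short agents. There are $t|V|\le n_0/4$ shared items. By (5.1), removing these short agents costs at most $12\varepsilon tn_0\le\kappa\sqrt t\,n_0/4$. What remains has revenue at most (5.2) for some colorings. Hence the original allocation has revenue at most
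$$Z^*-\frac{\kappa\sqrt t\,n_0}{4}\le\Big(1-\frac{\kappa r\sqrt t}{8}\Big)Z^*\le\Big(1-\frac{\kappa^2}{768}rK\Big)Z^*.\tag{5.3}$$
This proves (i) in this case, for any $c<\kappa^2/768$.

For (ii), give each shared item to the long agent with weight $1/2$ and to the set of all its short bidders with weight $1/2$. Together with the private items, this is a solution of (2.1) of value $Z^*$, whatever $\mathcal T$ is. The reduction behind Lemma 5.1 produces instances of the second kind unconditionally, and (5.3) applies to them.

**Case 2: $t<32/\gamma$.** Now $K$ is bounded by an absolute constant, so it suffices to prove a loss of $\Omega(r)$. We use unit lengths and unit capacities. Since $\varepsilon<1$, the enlarged capacities still admit only one agent per item. Statement (i) follows from the $1-r/16$ hardness of the MBA problem [4].

For (ii), we pad a known gap example [4]. There are two pairs of agents, each with one agent of budget 1 and one of budget 2. Each pair has two items on which both its agents bid 1. The two agents of budget 2 also bid 2 on a fifth item.

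Dividing every item equally between its two bidders gives LP value 6. In an allocation, a pair without the fifth item pays at most 2, so the revenue is at most 5. After all budgets are padded to $2/r$, the instance belongs to $\mathcal I(r,1)$. It has $\mathrm{LP}=8/r$, while the revenue is at most $8/r-1=(1-r/8)\mathrm{LP}$. □

**Corollary 5.1.** *Fix $r$, $\Delta$ and $\varepsilon$ as above, and allow capacity factor $1+\varepsilon$ on $\mathcal I(r,\Delta)$. The worst-case ratio of the best attainable revenue to LP is $1-\Theta(rK)$. Unless P = NP, the best approximation ratio of a polynomial algorithm is also $1-\Theta(rK)$. The constants are absolute.*

*Proof.* According to which term attains $K$, use Theorem 3.1, Theorem 4.1, or Lemma 2.1, with $\delta=r/2$. The revenue is at least $(1-11rK)\mathrm{LP}$. Theorem 5.1 gives the converse bounds. □

One can strengthen (2.1) as in the configuration LP of the MBA problem. Each agent then chooses a distribution over bundles, with marginals given by its row of $x$, and is credited with its expected capped payment. Corollary 5.1 holds for this LP as well. Its value lies between OPT and LP. In both of our gap instances, the half-integral solution keeps its value, because each agent can mix two bundles that stay within its budget.

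## 6. Conclusion

We have shown that (1.1) is the order of the revenue loss in the knapsack MBA problem for capacity factors below 2. This holds against the configuration LP and, unless P = NP, for polynomial algorithms. A bounded length ratio or any fixed positive slack in the capacities suffices for a loss linear in $r$.

The constants in our upper and lower bounds are far apart, and the best ratio for $r=1$ remains open. We also do not know whether Corollary 3.1 holds, up to a constant factor, for a single allocation instead of in expectation.
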